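\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ind}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eg}{\mathcal{E}_\gamma}

\begin{document}
\title{\Large Exact worst-case error and quadratic convergence of pseudo-likelihood community detection in weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Community detection algorithms that refine an initial partition need guarantees that are uniform over that partition, because it is computed from the same network. For the Gaussian weighted stochastic block model, Cerqueira and Levina proved such a guarantee for one pseudo-likelihood update when the information per node, $I$, is of the order of the number of nodes $n$. We show that one update is uniformly consistent if and only if $\rho^2I\to\infty$, where $\rho$ is the initial overlap with the truth. We find its worst-case error up to a factor $1+o(1)$, and the sharp threshold at which that error becomes zero. We then show that further updates converge quadratically: a worst-case error $y$ becomes $(2K+o(1))\,y^2\log(1/y)/I$ for $K$ balanced communities. For $I\le\log n$, it follows that $\log_2(I/\log I)+O(1)$ updates are necessary and sufficient to reach the optimal error rate from every initial partition with the given overlap. This is exponentially fewer than existing linear convergence analyses provide.
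\end{abstract}

\section{Introduction}

Many networks record how strongly two nodes interact, and not only whether they do. Communities in such data are commonly described by a weighted version of the stochastic block model (SBM) of \cite{holland}. The statistical limits of this model are well understood. \cite{xu} showed that the best achievable misclassification rate is $\exp\{-(1+o(1))I\}$. For $K$ communities of equal size, and Gaussian weights with variance $\sigma^2$ and means $a$ within and $b$ between communities, the exponent is $I=n(a-b)^2/(4K\sigma^2)$. The exact recovery threshold for two communities is due to \cite{pandey}.

Building on \cite{amini}, \cite{cl} proposed a fast pseudo-likelihood algorithm for this model. Their main theorem concerns a single update of a labeling that has overlap $\rho$ with the truth. If that labeling is fixed in advance, the expected error is at most $(K-1)e^{-\rho^2I}$. Initial labels computed from the data require a bound that holds for all labelings at once. They obtain one from a union bound, which needs $\rho^2I$ to exceed a constant multiple of $n$. This leaves open what one update achieves uniformly when $I=o(n)$, and how many updates it takes to reach the optimal rate.

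The uniform analyses of repeated updates that we know of give linear convergence. \cite{lu}, \cite{zz} and \cite{gz} reach exponentially small errors in $O(\log n)$ iterations. The last of these covers Gaussian $\mathbb Z_2$ synchronization, which is the present model with $K=2$ and $b=-a$. The best contraction factors are inverse powers of the signal strength \citep{chen,zz}. They lead to $O(\log n/\log\log n)$ iterations for exact recovery in binary networks \citep{wang}, and to $O(d/\log d)$ iterations of variational EM at average degree $d$ \citep{liu}.

Two results on neural networks are closer to our methods. \cite{kp} proved that a Hopfield network corrects worst-case errors in $O(\log\log n)$ steps, and our union bound over pairs of small sets is in the spirit of their work. Also, choosing initial labels that mislead a prescribed set of nodes is a version of the binary perceptron problem with a large margin $\kappa$, whose capacity is asymptotically $2/(\pi\kappa^2)$ \citep{stojnic,lsz}. Our one-step constant reduces to this value when $K=2$ and $\rho\to0$. Our unfavorable labelings are built from column sums, as in the majority rule of \cite{kr}.

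In this paper we determine the worst-case behavior of the pseudo-likelihood update, with matching upper and lower bounds. For one update, we weaken the condition for uniform consistency in \cite{cl} from $\rho^2I\gtrsim n$ to $\rho^2I\to\infty$, which is also necessary, and we compute the error with its leading constant. For repeated updates, we prove quadratic convergence with the exact constant, and we locate the iteration at which the optimal rate is reached to within one step. When $I$ is of order $\log n$, this takes $(1+o(1))\log_2\log n$ updates.

Section \ref{sec:model} sets out the model and the update. Section \ref{sec:results} states the results for balanced and unbalanced communities, and Section \ref{sec:disc} discusses their limits. The proofs are in Section \ref{sec:proofs}.

\section{The Pseudo-Likelihood Update for the Weighted Stochastic Block Model}\label{sec:model}

Fix $K\ge2$ and let $c\in\{1,\dots,K\}^n$ be the true labels. The communities have sizes $m_1\le\dots\le m_K$, with $m_1/n$ bounded away from zero. We observe a symmetric matrix $W$ with zero diagonal and
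\[
W_{ij}=b+(a-b)\ind\{c_i=c_j\}+\sigma Z_{ij},\qquad i<j,
\]
where the $Z_{ij}$ are independent standard normal variables. We set $Z_{ji}=Z_{ij}$ and $Z_{ii}=0$. The parameters $a\ne b$ and $\sigma$ may depend on $n$. Write
\[
m=\frac{m_1+m_2}{2},\qquad \Delta=\frac{|a-b|}{\sigma},\qquad I=\frac{m\Delta^2}{4}.
\]
Let $d(e,e')$ be the fraction of nodes on which two labelings differ. The loss $L(e,c)$ is the minimum of $d(e,\phi(c))$ over permutations $\phi$ of the labels. It equals $d(e,c)$ whenever $d(e,c)<m_1/n$.

For a labeling $e$, let $n_k(e)$ be the number of nodes labeled $k$, and let $s_{ik}(e)=\sum_jW_{ij}\ind\{e_j=k\}$. Given estimates $\hat a,\hat b,\hat\sigma^2$, the pseudo-likelihood models the block sums $s_{iq}(e)$ of a node from community $k$ as independent normal variables. Their means are $n_q(e)\hat a$ for $q=k$ and $n_q(e)\hat b$ otherwise, and their variances are $n_q(e)\hat\sigma^2$. With prior weights $n_k(e)/n$, the most probable label is
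\begin{equation}\label{eq:update}
\hat c_i(e)=\arg\max_k\Big\{\log n_k(e)+\frac{\hat a-\hat b}{\hat\sigma^2}\Big(s_{ik}(e)-n_k(e)\frac{\hat a+\hat b}{2}\Big)\Big\},
\end{equation}
with ties broken arbitrarily. This is the label update in Algorithm 1 of \cite{cl} for the homogeneous model. As in their theory, the inner EM loop is omitted. We iterate it, setting $e^{(0)}=e$ and $e^{(t+1)}=\hat c(e^{(t)})$.

\section{Consistency results}\label{sec:results}

For a set $\mathcal E$ of initial labelings, we study the worst-case error
\[
L_t(\mathcal E)=\max_{e\in\mathcal E}L(e^{(t)},c).
\]
The estimates may change at each update and may depend on $W$ and $e$ in any way. Unless stated otherwise, we assume that
\begin{equation}\label{eq:adm}
|\hat a-a|+|\hat b-b|\le\varepsilon_n|a-b|,\qquad 0<\hat\sigma^2\le3\{\sigma^2+(a-b)^2\},
\end{equation}
for some deterministic $\varepsilon_n\to0$. Both the upper and the lower bounds below hold simultaneously for all such estimates. The phrase ``with high probability'' (w.h.p.) means with probability tending to one.

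The effect of an update on a small error is described by the function
\begin{equation}\label{eq:f}
f(y)=\frac{2n}{m}\,\frac{y^2\log(1/y)}{I}.
\end{equation}
We write $f^t$ for its $t$-fold composition.

\subsection{Balanced communities}

Here every community has $m=n/K$ nodes. Let $\gamma=\gamma_n>1/K$ be bounded away from $1$. For each community $h$, let $\nu_h$ be the distribution on labels with mass $\gamma$ at $h$ and mass $(1-\gamma)/(K-1)$ at every other label. The initial labelings of \cite{cl} form the set
\[
\Eg=\big\{e:\ \#\{i:c_i=h,\ e_i=k\}=m\,\nu_h(k)\text{ for all }h,k\big\},
\]
which we assume is nonempty. Their overlap with the truth is $\rho=(K\gamma-1)/(K-1)$, and $\rho$ may tend to zero.

For the first update we replace \eqref{eq:adm} by the weaker condition of that paper, namely $(\hat a-\hat b)(a-b)>0$ and $\hat\sigma^2>0$. By Lemma 3 there, $e^{(1)}$ is then exactly the estimator in their main theorem. We also assume
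\begin{equation}\label{eq:diag}
|a|=O(\sigma+\rho|a-b|).
\end{equation}
This is automatic for fixed $a$ and $\sigma$. Its only role is to make the missing diagonal term in the block sums negligible.

Two constants appear in the results. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, put $\psi=\varphi\circ\Phi^{-1}$, and define
\[
\Psi=2\Big\{\psi(\gamma)+(K-1)\,\psi\Big(\frac{1-\gamma}{K-1}\Big)\Big\}.
\]
Next, let $g=(g_{kl})_{k<l}$ be a standard normal vector, and define
\begin{equation}\label{eq:V}
V^2=\sup\sum_{k<l}v_{kl}^2,\qquad v_{kl}=\sum_{h=1}^K\E\big[g_{kl}(\ind\{Y_h=l\}-\ind\{Y_h=k\})\big].
\end{equation}
The supremum is over all couplings of $g$ with labels $Y_h\sim\nu_h$, one coupling for each $h$.

Among events $A$ of probability $x$, the upper tail of $g_{kl}$ maximizes $\E[g_{kl}\ind_A]$, with value $\psi(x)$. The largest possible value of a single $v_{kl}$ is therefore $\Psi$. Hence $V\ge\Psi$, and both constants are bounded away from zero and infinity. For $K=2$ we have $V=\Psi=4\psi(\gamma)$. Put
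\[
y_-=\frac{\Psi^2}{4K\rho^2I},\qquad y_+=\frac{V^2}{4K\rho^2I}.
\]

\begin{theorem}[Balanced case, one update]\label{thm:one}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] $L_1(\Eg)\to0$ in probability if and only if $\rho^2I\to\infty$.
\item[(b)] If $\rho^2I\to\infty$, then w.h.p.\ $\lfloor(1-\delta)ny_-\rfloor\le nL_1(\Eg)\le(1+\delta)ny_+$. If in addition $\rho\Delta\to0$, then
\[
L_1(\Eg)=(1+o_P(1))\,\frac{V^2}{4K\rho^2I}.
\]
\item[(c)] If $\rho\Delta\ge(1+\delta)\Psi$, then $L_1(\Eg)=0$ w.h.p. If $\rho\Delta\le(1-\delta)\Psi$, then $L_1(\Eg)>0$ w.h.p.
\end{enumerate}
\end{theorem}

In this notation, the uniform statement of \cite{cl} requires $\rho^2\Delta^2>8K(H+o(1))$, where $H$ is the entropy of $\nu_1$. Part (a) requires only $n\rho^2\Delta^2\to\infty$. Part (b) shows that the uniform error in this larger range is of order $1/(\rho^2I)$, so the exponential bound for a fixed labeling has no uniform analogue there.

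Their condition is also stronger than is needed for exact recovery. The bound $\psi(x)\le x\sqrt{2\log(1/x)}$ and Jensen's inequality give $\Psi^2\le8H$, so their requirement on $\Delta^2$ exceeds the threshold in part (c) by a factor of at least $K$. For $K=3$ and $\gamma=0.7$, it reads $\Delta>8.06$, while the threshold is $\Delta\approx2.96$.

To describe repeated updates, define
\[
J=\min(I,\log n),\qquad u_t=2^t\log(\rho I)-\log I,\qquad t_*=\log_2\frac{J+\log I}{\log(\rho I)}.
\]
Let $c^\circ=\hat c(c)$ be the oracle labeling, computed from the true labels and the true parameters. The benchmark for its error is $p=(K-1)\Phi(-\sqrt{2I})\asymp e^{-I}/\sqrt I$.

\begin{theorem}[Balanced case, repeated updates]\label{thm:many}
Assume $\rho^2I\to\infty$ and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For each fixed $t\ge2$, w.h.p.
\[
\lfloor(1-\delta)\,nf^{t-1}(y_-)\rfloor\le nL_t(\Eg)\le(1+\delta)\,nf^{t-1}(y_+).
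\]
\item[(b)] For any sequence $t=t_n$ with $1\le t\le t_*-\delta$, we have $u_t\le2^{-\delta}J$ and
\[
L_t(\Eg)=\exp\{-(1+o_P(1))\,u_t\}.
\]
\item[(c)] After $t_*$, the iterates agree with the oracle:
\[
\sup_{t\ge t_*+\delta}\ \max_{e\in\Eg}\ d(e^{(t)},c^\circ)=o_P(p).
\]
Moreover, w.h.p.\ $L_t(\Eg)<e^{-I}$ for all $t\ge t_*+\delta$.
\end{enumerate}
\end{theorem}

Thus the worst-case error is positive and has a suboptimal exponent up to time $t_*-\delta$. From time $t_*+\delta$ on, it attains the optimal exponent of \cite{xu}, and it is zero if $I\ge\log n$. For $I\le\log n$ we have $t_*=\log_2(I/\log I)+O(1)$. By comparison, linear contraction by an inverse power of $I$ guarantees the same error only after order $I/\log I$ updates.

For fixed $\gamma$ and $t$, part (a) gives
\[
L_t(\Eg)\asymp\frac{(\log I)^{2^{t-1}-1}}{I^{2^t-1}}
\]
whenever the right side is much larger than $1/n$. For $K=2$ the upper and lower constants agree. If $I=n^\beta$, then $t$ updates recover $c$ from every start in $\Eg$ when $\beta>1/(2^t-1)$, and they fail from some start when $\beta<1/(2^t-1)$.

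\subsection{Unbalanced communities}

For initial labelings with a small error, the recursion $y\mapsto f(y)$ is exact for every $K$ and for unequal community sizes. Let $\mathcal B_y=\{e:d(e,c)\le y\}$, with no restriction on where the errors fall. Here we assume \eqref{eq:adm} at every update, and \eqref{eq:diag} with $\rho=1$.

\begin{theorem}[Unbalanced case]\label{thm:unb}
Assume $I\to\infty$, $y\to0$ and $\log(1/y)=o(I)$. For each fixed $t\ge1$ and $\delta\in(0,1)$, w.h.p.
\[
\lfloor(1-\delta)\,nf^t(y)\rfloor\le nL_t(\mathcal B_y)\le(1+\delta)\,nf^t(y).
\]
\end{theorem}

The conditions on the estimates in all three theorems can be met from the data. Let $\hat a$ and $\hat b$ be the average weights within and between the groups of the current labeling $e$, and let $\hat\sigma^2$ be the mean squared residual. Since $\|Z\|\le3\sqrt n$ w.h.p., uniformly over $d(e,c)\le y=o(1)$ we have
\[
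|\hat a-a|+|\hat b-b|=O(y+I^{-1/2})\,|a-b|.
\]
Also, $\hat\sigma^2$ is at most the average of $(W_{ij}-b)^2$. The proofs keep all updated labelings in a deterministic ball of radius $o(1)$, so \eqref{eq:adm} holds by induction. On $\Eg$ with $\gamma$ fixed, the same norm bound gives $\hat a-\hat b=(\rho^2+o(1))(a-b)$, which has the required sign.

\section{Discussion}\label{sec:disc}

A single pseudo-likelihood update is far less accurate for an unfavorable initial labeling than for one fixed in advance. The loss is recovered quickly, because each further update essentially squares the worst-case error until it reaches the oracle level.

Some questions remain. For $K\ge3$ we have only the variational formula \eqref{eq:V} for $V$, and the bounds in Theorem \ref{thm:many}(a) match only up to a constant factor. The lower bounds concern the worst initial labeling, so a particular initializer may need fewer updates. We have not treated the inner EM loop or heterogeneous means and variances. Finally, Lemma \ref{lem:stab} relies on Gaussian tails for sums over small submatrices, and we make no claim about sparse binary networks.

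\begin{thebibliography}{99}
\bibitem[Amini et al.(2013)]{amini} Amini, A. A., Chen, A., Bickel, P. J. and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. \emph{Ann. Statist.} 41.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cerqueira and Levina(2023)]{cl} Cerqueira, A. and Levina, E. (2023). A pseudo-likelihood approach to community detection in weighted networks. arXiv:2303.05909.
\bibitem[Chen and Cand\`es(2018)]{chen} Chen, Y. and Cand\`es, E. (2018). The projected power method: an efficient algorithm for joint alignment from pairwise differences. \emph{Comm. Pure Appl. Math.} 71.
\bibitem[Gao and Zhang(2022)]{gz} Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.} 50.
\bibitem[Holland et al.(1983)]{holland} Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
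\bibitem[Kim and Roche(1998)]{kr} Kim, J. H. and Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56.
\bibitem[Koml\'os and Paturi(1988)]{kp} Koml\'os, J. and Paturi, R. (1988). Convergence results in an associative memory model. \emph{Neural Networks} 1.
\bibitem[Li et al.(2024)]{lsz} Li, S., Schramm, T. and Zhou, K. (2024). Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.
\bibitem[Liu et al.(2026)]{liu} Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\bibitem[Lu and Zhou(2016)]{lu} Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
\bibitem[Pandey and Kulkarni(2024)]{pandey} Pandey, A. and Kulkarni, S. (2024). Exact recovery in Gaussian weighted stochastic block model and planted dense subgraphs: statistical and algorithmic thresholds. arXiv:2402.12515.
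\bibitem[Stojnic(2013)]{stojnic} Stojnic, M. (2013). Discrete perceptrons. arXiv preprint.
\bibitem[Wang et al.(2021)]{wang} Wang, P., Liu, H., Zhou, Z. and So, A. M.-C. (2021). Optimal non-convex exact recovery in stochastic block model via projected power method. \emph{Proc. ICML}, PMLR 139.
\bibitem[Xu et al.(2020)]{xu} Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. \emph{Ann. Statist.} 48.
\bibitem[Zhang and Zhou(2020)]{zz} Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. \emph{Ann. Statist.} 48.
\end{thebibliography}

\section{Proofs}\label{sec:proofs}

The upper bounds add up the noise over a candidate set of misclassified nodes and take a union bound over such sets. The lower bounds choose the nodes to be misclassified first, and then build the earlier labelings backwards in time.

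Changing the signs of $W$, $\hat a$ and $\hat b$ leaves \eqref{eq:update} unchanged, so we assume $a>b$. Throughout, $n$ is large and $C$ denotes a positive constant, independent of $n$ and of the iteration number, that may change between lines. Put
\[
\mu=\Delta m=2\sqrt{Im},\qquad \xi_{ik}(e)=\sum_jZ_{ij}\big(\ind\{e_j=k\}-\ind\{e_j=c_i\}\big).
\]
For $k\ne c_i$ let $\mu^\circ_{ik}=\Delta(m_k+m_{c_i})/2\ge\mu$, and let $\mu^\circ_{ic_i}=0$. The first lemma separates the noise in an update from its margin.

\begin{lemma}\label{lem:margin}
The label $\hat c_i(e)$ maximizes $\xi_{ik}(e)-\mu_{ik}(e)$ over $k$, where $\mu_{ic_i}(e)=0$ and the following hold uniformly for $k\ne c_i$.
\begin{enumerate}
\item[(i)] If $e\in\Eg$ and $\rho^2I\to\infty$, then $\mu_{ik}(e)=(1+o(1))\rho\mu$.
\item[(ii)] If $I\to\infty$, $d(e,c)\le y=o(1)$ and \eqref{eq:adm} holds, then $\mu_{ik}(e)=\mu^\circ_{ik}+o(\mu)$. For balanced communities the error term is $O(y+n^{-1/2})\mu$.
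\end{enumerate}
\end{lemma}

\begin{proof}
Let $l=c_i$, $n_k=n_k(e)$ and $n_{kl}=\#\{j:e_j=k,\ c_j=l\}$. Then
\[
s_{ik}(e)=\sigma\sum_jZ_{ij}\ind\{e_j=k\}+bn_k+(a-b)n_{kl}-a\ind\{e_i=k\}.
\]
Subtract the score of $l$ from that of $k$ in \eqref{eq:update}, and multiply by $\hat\sigma^2/(\sigma(\hat a-\hat b))>0$. The result is $\xi_{ik}(e)-\mu_{ik}(e)$, with
\begin{align*}
\mu_{ik}(e)={}&\Delta(n_{ll}-n_{kl})+\frac{n_k-n_l}{\sigma}\Big(\frac{\hat a+\hat b}2-b\Big)\\
&-\frac{\hat\sigma^2\log(n_k/n_l)}{\sigma(\hat a-\hat b)}+\frac a\sigma\big(\ind\{e_i=k\}-\ind\{e_i=l\}\big).
\end{align*}
By \eqref{eq:diag}, the last term is $O(1+\rho\Delta)$. In case (i), the first term is $\rho\mu$ and the two middle terms vanish. In case (ii), the first term is $\Delta m_l+O(y\mu)$ and the second is $(m_k-m_l+O(yn))(1+O(\varepsilon_n))\Delta/2$. The third is $O((I^{-1}+n^{-1})\mu)\,|\log(n_k/n_l)|$. The logarithm is $O(1)$ in general and $O(y)$ for balanced communities.
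\end{proof}

The next lemma turns couplings as in \eqref{eq:V} into an initial labeling.

\begin{lemma}\label{lem:plant}
In the balanced case, let $U$ be a fixed set of $o(n)$ nodes, and let $S_{kl}$, $k<l$, be disjoint subsets of $U$. Take couplings $(g,Y_h)$ as in \eqref{eq:V}. There is a random $e\in\Eg$ that equals $c$ on $U$ and depends only on auxiliary randomness and on the $Z_{ij}$ with $i\in\bigcup S_{kl}$, $j\notin U$, such that, uniformly over $i\in S_{kl}$ and labels $q$,
\[
\E\Big|\sum_{j\notin U}Z_{ij}\ind\{e_j=q\}-\frac{m}{\sqrt{|S_{kl}|}}\sum_h\E\big[g_{kl}\ind\{Y_h=q\}\big]\Big|\le\frac{o(n)}{\sqrt{|S_{kl}|}}+\sqrt n .
\]
\end{lemma}

\begin{proof}
Put $g_{kl}(j)=|S_{kl}|^{-1/2}\sum_{i\in S_{kl}}Z_{ij}$. If $j\in U$ or $S_{kl}$ is empty, use a fresh standard normal variable instead. The vectors $g(j)$ are independent and standard normal. Independently for each $j$, draw $\tilde e_j$ from the conditional law of $Y_{c_j}$ given $g=g(j)$.

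To obtain $e$ from $\tilde e$, first reset the labels on $U$ to $c$. Then, within each community, move nodes outside $U$ from over-represented to under-represented labels until the labeling lies in $\Eg$. This is possible because $|U|\le\gamma m$. The set $D$ consisting of $U$ and the moved nodes satisfies $\E|D|=O(|U|+\sqrt n)$. By Cauchy--Schwarz, $\E\sum_{j\in D}|g_{kl}(j)|\le\sqrt{n\,\E|D|}=o(n)$. The sum $\sum_jg_{kl}(j)\ind\{\tilde e_j=q\}$ has variance at most $n$. Hence, in $L^1$,
\[
\sum_{j\notin U}g_{kl}(j)\ind\{e_j=q\}=m\sum_h\E\big[g_{kl}\ind\{Y_h=q\}\big]+o(n).
\]
Finally, for $i\in S_{kl}$ and $j\notin U$, write $Z_{ij}=|S_{kl}|^{-1/2}g_{kl}(j)+Z'_{ij}$. The residuals are centered, have variance at most one, are independent over $j$, and are independent of the $g(j)$ and of $e$. They contribute at most $\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Assume first that $\rho^2I\to\infty$, and note that $ny_+=V^2/(\rho\Delta)^2$ and $ny_-=\Psi^2/(\rho\Delta)^2$.

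\emph{Upper bounds.} Fix a set $S$ of $N$ nodes and labels $k_i\ne c_i$ for $i\in S$. Let
\[
X=\max_{e\in\Eg}\sum_{i\in S}\xi_{ik_i}(e),
\]
and let $e^*$ be a maximizer. We claim that
\begin{equation}\label{eq:EX}
\E X\le mV\sqrt N,\qquad\text{and}\qquad \E X\le m\Psi\quad\text{if }N=1.
\end{equation}
Let $\tilde Z$ be $Z$ with independent standard normal entries added on the diagonal. These are independent of $e^*$, so they do not change the expectation of the sum at $e^*$. For $k<l$ let $S_{kl}=\{i\in S:\{c_i,k_i\}=\{k,l\}\}$, and put
\[
g_{kl}(j)=|S_{kl}|^{-1/2}\sum_{i\in S_{kl}}\operatorname{sign}(k_i-c_i)\,\tilde Z_{ij},
\]
using a fresh normal variable if $S_{kl}$ is empty. Let $j_h$ be an independent uniform node of community $h$. Then $g(j_h)$ is a standard normal vector, and $e^*_{j_h}$ has law $\nu_h$ because $e^*\in\Eg$. These pairs are couplings as in \eqref{eq:V}, and for them $\E X=m\sum_{k<l}\sqrt{|S_{kl}|}\,v_{kl}$. Cauchy--Schwarz and the bound $v_{kl}\le\Psi$ give \eqref{eq:EX}.

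As a function of $(Z_{ij})_{i<j}$, the variable $X$ is Lipschitz with constant $\sqrt{2Nn}$. Gaussian concentration \citep[Theorem 5.6]{blm} therefore gives $\mathbb P(X\ge\E X+x)\le\exp\{-x^2/(4Nn)\}$ for $x>0$.

Take $N=\lfloor(1+\delta)ny_+\rfloor+1$, so that $\E X\le N\rho\mu/\sqrt{1+\delta}$. If some $e\in\Eg$ leads to $N$ or more errors, Lemma \ref{lem:margin}(i) shows that $X\ge(1-o(1))N\rho\mu$ for some $S$ and $(k_i)$. This has probability at most
\[
\exp\big\{N\big(1+\log(Kn/N)-\rho^2I/C\big)\big\},
\]
which tends to zero because $n/N\le C\rho^2I$. This proves the upper bound in (b) and sufficiency in (a). If $\rho\Delta\ge(1+\delta)\Psi$, the same argument with $N=1$ and $\E X\le\rho\mu/(1+\delta)$ proves the first claim in (c). Since $d(\hat c(e),c)=o(1)$ uniformly over $\Eg$, the lower bounds can be proved for $d$ in place of $L$.

\emph{Lower bounds.} Take any couplings in \eqref{eq:V}. Changing the signs of coordinates of $g$, we may assume $v_{kl}\ge0$. Fix a small $\eta>0$. For each pair with $v_{kl}\ge\eta$, choose a set $S_{kl}$ of $\lfloor(1-\eta)v_{kl}^2/(\rho\Delta)^2\rfloor$ nodes in community $k$. Take these sets disjoint and the other $S_{kl}$ empty. Their union $U$ has $o(n)$ nodes, and each nonempty one has size of order $(\rho\Delta)^{-2}$.

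Let $e$ be given by Lemma \ref{lem:plant}. The columns in $U$ contribute $O_P(\sqrt n)$ to $\xi_{il}(e)$. Thus, uniformly over $i\in S_{kl}$,
\[
\xi_{il}(e)=\frac{mv_{kl}}{\sqrt{|S_{kl}|}}+o_P(\rho\mu)\ge\frac{\rho\mu}{\sqrt{1-\eta}}+o_P(\rho\mu).
\]
Each node of $U$ is therefore misclassified with probability $1-o(1)$. By Markov's inequality, all but $o_P(|U|)$ of them are misclassified, and w.h.p.\ all of them are if $|U|$ is bounded.

Using a single pair with $v_{12}=\Psi$ and $\eta<\delta$ gives $nL_1(\Eg)\ge\lfloor(1-\delta)ny_-\rfloor$ w.h.p. This also proves the second claim in (c) when $\rho^2I\to\infty$. If $\rho\Delta\to0$, rounding is negligible. Choosing couplings within $\eta$ of the supremum and letting $\eta\downarrow0$ completes (b).

\emph{Bounded $\rho^2I$.} Suppose $\rho^2I$ is bounded along a subsequence, and fix $e\in\Eg$. Node $i$ selects the largest of the independent normal variables $s_{ik}(e)/(\sigma\sqrt m)$. Their variances tend to one and their means differ by $O(1)$, so each label is selected with probability at least $1/C$. Two nodes share one entry of $Z$, and setting it to zero changes either decision with probability $o(1)$. Chebyshev's inequality, applied for each of the $K!$ permutations, gives $L(\hat c(e),c)\ge1/(2C)$ w.h.p.\ along the subsequence. This proves necessity in (a) and the remaining case of (c).
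\end{proof}

In the next three statements the community sizes may be unequal, and $I\to\infty$. The following lemma is the source of quadratic convergence.

\begin{lemma}\label{lem:stab}
There are $y_0>0$ and a function $\omega:(0,y_0]\to[0,1]$, with $\omega(y)\to0$ as $y\to0$, such that the following holds w.h.p. For all $y\le y_0$, all $\theta>0$ with $\theta^2I\ge\sqrt y$, and all $e,e'$ with $d(e,e')\le y$,
\[
\frac1n\#\big\{i:\max_k|\xi_{ik}(e)-\xi_{ik}(e')|\ge\theta\mu\big\}\le(1+\omega(y))\frac{f(y)}{\theta^2}.
\]
\end{lemma}

\begin{proof}
Let $\ell(x)=x\{1+\log(2K^2/x)\}$, which is increasing on $(0,1]$. Take a set $S$ of $N\ge1$ nodes, with labels $k_i$ and signs $\eta_i$. Suppose that $e$ and $e'$ differ on a set $T$ of $M\ge1$ nodes. Then
\begin{equation}\label{eq:sum}
\sum_{i\in S}\eta_i\{\xi_{ik_i}(e)-\xi_{ik_i}(e')\}=\sum_{i,j}A_{ij}Z_{ij},
\end{equation}
where $A$ is supported on $S\times T$ and $|A_{ij}|\le2$. The variance of this sum is at most
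\[
\sum_{i,j}A_{ij}^2+\sum_{i,j}|A_{ij}A_{ji}|\le4N\{M+\min(N,M)\}.
\]
The sum depends on $e,e'$ only through $T$ and their values on $T$. Put $G=n\ell(N/n)+n\ell(M/n)\ge\log n$. For given $N$ and $M$, the number of different sums is at most
\[
\binom nN(2K)^N\binom nMK^{2M}\le K^{-N}2^{-M}\exp(G).
\]
A standard normal variable exceeds $\sqrt{2G}$ with probability at most $\exp(-G)/\sqrt G$. Summing over $N$ and $M$, with probability at least $1-(\log n)^{-1/2}$ no sum \eqref{eq:sum} exceeds $\sqrt{2G}$ standard deviations.

On this event, let $S$ be the set counted in the lemma, and put $x=|S|/n$, which we may assume is positive. Choose $k_i$ and $\eta_i$ so that every term on the left of \eqref{eq:sum} is at least $\theta\mu$. Squaring and using $\mu^2=4Im$ gives
\begin{equation}\label{eq:key}
\theta^2Ix\le\frac{2n}{m}\{y+\min(x,y)\}\{\ell(x)+\ell(y)\}.
\end{equation}
With $z=\theta^2Im/(8ny)\ge1/(C\sqrt y)$, this implies $2zx\le\ell(x)+\ell(y)$. So either $x\le2K^2\exp(1-z)$ or $x\le\ell(y)/z$. In both cases $x\le y^{4/3}$ if $y_0$ is small enough. Substituting this into the right side of \eqref{eq:key} proves the lemma.
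\end{proof}

We now split the error into an oracle part and a perturbation, as in \cite{lu} and \cite{gz}. Let $Q(\theta)$ be the fraction of nodes with $\xi_{ik}(c)\ge\theta\mu^\circ_{ik}$ for some $k\ne c_i$. Since $\xi_{ik}(c)$ has variance at most $m_k+m_{c_i}$,
\begin{equation}\label{eq:Q}
\E Q(\theta)\le K\exp(-\theta^2I).
\end{equation}

\begin{proposition}\label{prop:upper}
Fix $\theta,\theta'>0$ with $\theta+\theta'<1$, and let $\bar y\to0$. W.h.p., for all $y\le\bar y$, all $e\in\mathcal B_y$ and all estimates satisfying \eqref{eq:adm},
\[
d(\hat c(e),c)\le\exp(-\theta'^2I)+f(y)/\theta^2 .
\]
\end{proposition}

\begin{proof}
Choose $\theta_1>\theta$ and $\theta_2>\theta'$ with $\theta_1+\theta_2<1$. By \eqref{eq:Q} and Markov's inequality, $Q(\theta_2)\le\exp(-\theta'^2I)$ w.h.p. By Lemma \ref{lem:margin}(ii), a misclassified node not counted in $Q(\theta_2)$ has $\xi_{ik}(e)-\xi_{ik}(c)\ge\theta_1\mu$ for some $k$. Lemma \ref{lem:stab} bounds the fraction of such nodes by $(1+o(1))f(y)/\theta_1^2$.
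\end{proof}

For the matching lower bound we construct a slow trajectory. Fix $\eta\in(0,1/2]$, let $x_1\to0$, and set $x_{r+1}=(1-\eta)f(x_r)$ and $N_r=\lfloor nx_r\rfloor$. Suppose that $t=t_n\ge2$ satisfies
\begin{equation}\label{eq:range}
x_t\ge\max\big(1/n,\ \exp\{-(1-\eta)I\}\big).
\end{equation}
Since $x_{r+1}/x_r\to0$ uniformly in $r$, we have $t\le I$, and $N_r=(1-o(1))nx_r$ for $r<t$.

We define disjoint subsets $S_t,\dots,S_1$ of community 1, writing $U_r=S_r\cup\dots\cup S_t$ and $U_{t+1}=\emptyset$. Let $S_t$ be a fixed set of $N_t$ nodes. Given $S_t,\dots,S_{r+1}$, put
\[
g_r(j)=N_{r+1}^{-1/2}\sum_{i\in S_{r+1}}Z_{ij},\qquad j\notin U_{r+1}.
\]
Let $S_r$ consist of the $N_r$ nodes of community 1 outside $U_{r+1}$ with the largest values of $g_r(j)$. Note that $|U_r|\le2nx_r$.

Let $\mathcal F_r$ be generated by the successively revealed rows of $Z$ indexed by $U_r$. Then $S_r$ is $\mathcal F_{r+1}$-measurable. Given $\mathcal F_{r+1}$, the entries between nodes outside $U_{r+1}$ are still independent and standard normal.

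For a subset $S$ of community 1, let $c^S$ be $c$ with the nodes of $S$ relabeled 2. For every node $i$,
\begin{equation}\label{eq:cS}
\Big|\sum_{j\in S}Z_{ij}\Big|\le\max_k|\xi_{ik}(c^S)-\xi_{ik}(c)|\le2\Big|\sum_{j\in S}Z_{ij}\Big|.
\end{equation}

\begin{proposition}\label{prop:chain}
Assume \eqref{eq:range}, and put $\theta=\eta/20$ and $\kappa=\theta^2/144$. W.h.p., for all $r<t$, all $e$ and all estimates satisfying \eqref{eq:adm},
\[
d(e,c^{S_r})\le\kappa x_r\quad\Longrightarrow\quad d(\hat c(e),c^{S_{r+1}})\le\kappa x_{r+1}.
\]
Consequently, $t-1$ updates of any labeling within distance $\kappa x_1$ of $c^{S_1}$ leave at least $\lfloor(1-\kappa)nx_t\rfloor$ errors.
\end{proposition}

\begin{proof}
\emph{Step 1: the selected columns are large.} Let $z_r^2=(2-\eta)\log(1/x_r)$. Given $\mathcal F_{r+2}$, the number of candidates for $S_r$ with $g_r(j)\ge z_r$ is binomial, with mean at least $(m_1/2)\Phi(-z_r)\ge2nx_r$. By Chebyshev's inequality, it is below $N_r$ with probability at most $2/(nx_r)$. These probabilities sum over $r<t$ to $O(x_t/x_{t-1})=o(1)$. So w.h.p., for all $r<t$,
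\[
M_r:=N_{r+1}^{-1/2}\sum_{j\in S_r}g_r(j)\ge\frac{N_rz_r}{\sqrt{N_{r+1}}}.
\]
Since $f(y)=8ny^2\log(1/y)/\mu^2$, this gives
\begin{equation}\label{eq:M}
2M_r\ge(1-o(1))\Big(\frac{1-\eta/2}{1-\eta}\Big)^{1/2}\mu\ge(1+4\theta)\mu .
\end{equation}

\emph{Step 2: almost all nodes are good.} Put $B_{ir}=\sum_{j\in S_r}Z_{ij}$. Call node $i$ \emph{good at stage $r$} in either of two cases:
\begin{enumerate}
\item[(G1)] $i\in S_{r+1}$, $2B_{ir}\ge(1+3\theta)\mu$ and $\max_k|\xi_{ik}(c)|\le2\theta\mu$;
\item[(G2)] $i\notin U_{r+1}$, $|B_{ir}|\le\theta\mu$ and $i$ is not counted in $Q(1-3\theta)$.
\end{enumerate}
We claim that w.h.p., uniformly in $r<t$, only $o(nx_{r+1})$ nodes are not good.

For $i\in S_{r+1}$, condition on $\mathcal F_{r+2}$ and on $g_r$, which together determine $S_r$. Then $B_{ir}$ is normal with mean $M_r$ and variance at most $N_r$. For $i\notin U_{r+1}$, condition on $\mathcal F_{r+1}$. Then $B_{ir}$ is normal with mean zero and variance at most $N_r$. In both cases, a deviation of $\theta\mu/2$ from the mean has probability at most
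\[
2\exp\{-I/(Cx_r)\}\le C(x_r/I)^3\le Cx_rx_{r+1}.
\]

For $i\in S_{r+1}$, split $\xi_{ik}(c)$ into the columns outside and inside $U_{r+2}$. Given $\mathcal F_{r+2}$, the first part is centered normal with variance at most $n$. It exceeds $\theta\mu$ in absolute value with probability at most $2\exp(-I/C)$.

Divide the expected number of these deviations at stage $r$ by $nx_{r+1}$ and sum over $r$. The total is at most $C\sum_rx_r+Ct\exp(-I/C)=o(1)$, so Markov's inequality handles all stages at once.

By \eqref{eq:cS} and Lemma \ref{lem:stab}, the columns inside $U_{r+2}$, if there are any, contribute more than $\theta\mu$ for at most $2nf(2x_{r+2})/\theta^2=o(nx_{r+1})$ nodes. Also $|U_{r+2}|=o(nx_{r+1})$. Finally, \eqref{eq:Q} and \eqref{eq:range} give $Q(1-3\theta)\le\exp\{-(1-6\theta)I\}=o(x_t)$ w.h.p. Together with \eqref{eq:M}, this proves the claim.

\emph{Step 3: good nodes receive the intended label.} Let $A_{ik}=\xi_{ik}(c^{S_r})-\mu^\circ_{ik}$, so that $A_{ic_i}=0$. Under (G1),
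\[
A_{i2}=\xi_{i2}(c)+2B_{ir}-\mu\ge\theta\mu,
\]
and $A_{i2}-A_{ik}\ge B_{ir}-4\theta\mu\ge\theta\mu$ for $k\ge3$. Under (G2), \eqref{eq:cS} gives $A_{ik}\le-\theta\mu$ for all $k\ne c_i$. In both cases the label $c_i^{S_{r+1}}$ maximizes $A_{ik}$, with a gap of at least $\theta\mu$.

Now let $d(e,c^{S_r})\le\kappa x_r$. Then $d(e,c)\le2x_1$, so Lemma \ref{lem:margin}(ii) applies. A good node thus receives the label $c_i^{S_{r+1}}$ unless $\max_k|\xi_{ik}(e)-\xi_{ik}(c^{S_r})|\ge\theta\mu/3$. By Lemma \ref{lem:stab}, the fraction of such exceptions is at most
\[
\frac{18f(\kappa x_r)}{\theta^2}\le\frac{36\kappa^2f(x_r)}{\theta^2}\le\frac{\kappa x_{r+1}}2 .
\]
Adding the nodes that are not good proves the implication. The last assertion follows from $N_t-\lfloor\kappa nx_t\rfloor\ge\lfloor(1-\kappa)nx_t\rfloor$.
\end{proof}

It remains to enter this trajectory from $\Eg$.

\begin{lemma}\label{lem:entry}
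In the balanced case, assume $\rho^2I\to\infty$, take $x_1=(1-\eta)y_-$, and assume \eqref{eq:range}. W.h.p.\ there is $e\in\Eg$ with $d(\hat c(e),c^{S_1})\le\kappa x_1$.
\end{lemma}

\begin{proof}
Let $Y_h=2$ on the upper tail of $g_{12}$ of probability $\nu_h(2)$, and $Y_h=1$ on the lower tail of probability $\nu_h(1)$. Otherwise draw $Y_h$ from the remaining labels in proportion to $\nu_h$. Then $\sum_h\E[g_{12}\ind\{Y_h=q\}]$ equals $\Psi/2$ for $q=2$ and $-\Psi/2$ for $q=1$. The values for $q\ge3$ are equal by symmetry and sum to zero, so they vanish.

Condition on $\mathcal F_2$, and apply Lemma \ref{lem:plant} with these couplings, $U=U_1$, $S_{12}=S_1$ and all other sets empty. Split $\xi_{ik}(e)$ into the columns inside and outside $U_1$. The inside part is at most $|\sum_{j\in U_1}Z_{ij}|$ in absolute value. By \eqref{eq:cS} and Lemma \ref{lem:stab}, w.h.p.\ it exceeds $\theta\rho\mu$ for at most $2nf(2x_1)/(\theta\rho)^2=o(nx_1)$ nodes.

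For $i\notin U_1$, the outside part is conditionally centered normal with variance at most $n$. It exceeds $\rho\mu/2$ for some $k$ with probability at most $K\exp(-\rho^2I/C)=o(x_1)$.

For $i\in S_1$, the outside part is $M_0+o_P(\rho\mu)$ for $k=2$ and $M_0/2+o_P(\rho\mu)$ for $k\ge3$. Here $M_0=m\Psi/\sqrt{N_1}\ge(1+10\theta)\rho\mu$.

Since $|U_2|=o(nx_1)$, Lemma \ref{lem:margin}(i) and Markov's inequality give $d(\hat c(e),c^{S_1})=o_P(x_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
\emph{Part (a).} For fixed $\lambda>0$ we have $f(\lambda y)=(\lambda^2+o(1))f(y)$ as $y\to0$. For fixed $r$ we have $f^r(y_\pm)=\exp\{-o(I)\}$. The upper bound therefore follows from the upper bound on $d$ in the proof of Theorem \ref{thm:one} and $t-1$ applications of Proposition \ref{prop:upper}, with $\theta$ close to one.

For the lower bound, take $x_1=(1-\eta)y_-$, with $\eta$ so small that $(1-\kappa)x_t\ge(1-\delta)f^{t-1}(y_-)$. If $nx_t<1$ there is nothing to prove. Otherwise \eqref{eq:range} holds, and Lemma \ref{lem:entry} and Proposition \ref{prop:chain} apply.

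\emph{Solving the recursion.} Suppose that $z_1\asymp1/(\rho^2I)$ and $z_{r+1}=\lambda f(z_r)$, with $\lambda>0$ fixed. We claim that
\begin{equation}\label{eq:rec}
w_r:=\log(1/z_r)=(1+o(1))\,u_r\quad\text{uniformly in }r\ge1.
\end{equation}
We have $w_1=u_1+O(1)\to\infty$, which settles $r=1$, and
\[
w_{r+1}=2w_r+\log I-\log w_r+O(1),\qquad u_{r+1}=2u_r+\log I.
\]
Thus $w_r$ is increasing and $w_r\le2^{r+1}\log I$. It follows that
\[
|w_r-u_r|\le2^{r-1}\Big(C+\sum_{s\ge1}2^{-s}\log w_s\Big)=O(2^r\log\log I).
\]
Since $u_r\ge2^{r-2}\log I$ for $r\ge2$, this proves \eqref{eq:rec}.

Apply Proposition \ref{prop:upper} with a small $\theta$ and $\theta'=1-2\theta$. Put $z_1=2y_+$ and $z_{r+1}=2f(z_r)/\theta^2$. By induction, $d(e^{(t)},c)\le\max\{z_t,2\exp(-\theta'^2I)\}$ for all $t\ge1$. As $\theta$ is arbitrary, w.h.p.
\begin{equation}\label{eq:all}
\max_{e\in\Eg}d(e^{(t)},c)\le\exp\{-(1-o(1))\min(u_t,I)\}\quad\text{for all }t\ge1.
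\end{equation}

\emph{Part (b).} If $t\le t_*-\delta$, then $u_t\le2^{-\delta}(J+\log I)-\log I\le2^{-\delta}J$, and \eqref{eq:all} is the upper bound. For $t=1$ the lower bound follows from Theorem \ref{thm:one}(b). For $t\ge2$, take $\eta<1-2^{-\delta}$ and $x_1=(1-\eta)y_-$. By \eqref{eq:rec}, $x_t=\exp\{-(1+o(1))u_t\}$, so \eqref{eq:range} holds and $nx_t\to\infty$. Lemma \ref{lem:entry} and Proposition \ref{prop:chain} give the lower bound.

\emph{Part (c).} If $t\ge t_*+\delta$, then $u_t\ge2^\delta J$. By passing to subsequences, we may treat two cases separately. If $I\ge2\log n$, then \eqref{eq:all} and \eqref{eq:Q} give $e^{(t)}=c=c^\circ$ w.h.p., for all such $t$ and all $e\in\Eg$.

Suppose that $I\le2\log n$. Then $J\ge I/2$, so $t\ge2$. Choose $\eta\in(0,1/4)$ with $1+2\eta<2^\delta$. Since $u_{t-1}=(u_t-\log I)/2$, the bound \eqref{eq:all} gives
\[
d(e^{(t-1)},c)\le y:=\exp\{-(1/2+\eta)J\}.
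\]
Apply Lemma \ref{lem:stab} to $e^{(t-1)}$ and $c$ with $\theta=I^{-2}$. The fraction of exceptional nodes is at most $2I^4f(y)\le\exp\{-(1+\eta)J\}$. This is $o(p)$ if $J=I$. If $J=\log n$, it is below $1/n$, so there are no exceptional nodes.

For any other node, Lemma \ref{lem:margin}(ii) shows that $e^{(t)}_i$ and $c^\circ_i$ both maximize scores within $2\theta\mu$ of $A_{ik}=\xi_{ik}(c)-\mu\ind\{k\ne c_i\}$. If the two labels differ, then one of the following events occurs. Neither event depends on $e$ or $t$.
\begin{enumerate}
\item $|A_{ik}|\le4\theta\mu$ for some $k\ne c_i$. Since $\xi_{ik}(c)$ has variance $2m-1$, this has probability $O(\theta\sqrt I\exp\{-(1-4\theta)^2I\})=o(p)$.
\item $A_{ik}\ge-4\theta\mu$ and $A_{ik'}\ge-4\theta\mu$ for two distinct wrong labels. Since $\xi_{ik}(c)+\xi_{ik'}(c)$ has variance at most $6m$, this has probability $O(\exp\{-\frac43(1-4\theta)^2I\})=o(p)$.
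\end{enumerate}
Markov's inequality proves the first assertion. Finally,
\[
\E\,d(c^\circ,c)\le(K-1)\,\Phi\big(-(1-Cn^{-1/2})\sqrt{2I}\big)=(1+o(1))\,p=o(e^{-I}),
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unb}]
For fixed $r$ we have $f^r(y)=\exp\{-o(I)\}$. The upper bound follows from $t$ applications of Proposition \ref{prop:upper}, with $\theta$ close to one.

For the lower bound, take $x_1=y$, with $\eta$ so small that $(1-\kappa)x_{t+1}\ge(1-\delta)f^t(y)$. If $nx_{t+1}<1$ the bound is trivial. Otherwise \eqref{eq:range} holds with $t+1$ in place of $t$. Proposition \ref{prop:chain}, applied to the initial labeling $c^{S_1}\in\mathcal B_y$, completes the proof.
\end{proof}

\end{document}
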